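# Open Category Detection with PAC Guarantees: A Proof by Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

An open category detector should flag test points from "alien" classes that were absent from its labeled training data. Liu et al. (2018) proved that a threshold computed from one clean and one contaminated sample attains a prescribed alien detection rate with high probability. Their proof rests on the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's sharp constant. We give a short, self-contained proof that neither uses nor reproves that inequality. We bound one expectation by expanding three squares and reading a sequence backwards, and then apply the bounded differences inequality once. This recovers the theorem with its exact constants for all parameter values. It also removes the continuity assumption and lowers the required sample size.

## 1. Introduction

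A deployed classifier may meet objects from classes it has never seen, and its user needs to know what fraction of these aliens will raise an alarm. Liu et al. (2018) showed how to control this fraction without any labeled aliens. Their method estimates the distribution of alien anomaly scores by subtracting the contribution of clean data from that of contaminated data. It then places the alarm threshold at a low quantile of the estimate.

The threshold depends on the data, so a concentration bound at one fixed point does not suffice. Liu et al. handle this by approximating each of the two score distributions uniformly. Their argument is brief, but its difficulty lies in the cited theorem of Massart (1990), which also supplies the constants.

*Does the guarantee need the sharp DKW inequality?* We show that it does not. The nominal points in the two samples have the same distribution. If we pool and sort them, the error made in subtracting them becomes a walk with exchangeable steps. A few lines of induction bound the expected maximum of this walk. After that, it only remains to note that no single data point has much influence.

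## 2. Related Work

The setting, the algorithm, the guarantee under condition (1) below, and its extension to an overestimated alien fraction are due to Liu et al. (2018). The journal version of that work is Liu et al. (2022). Our contribution is the proof, together with the weaker condition (2) that it yields.

One way to shorten the complete original argument is to shorten the proof of Massart's theorem. Reeve (2024) does so with an exponential reverse martingale, Doob's maximal inequality, a saddle-point lemma that tunes the martingale, and a Pinsker-type bound. Le Boudec (2026), which we know only from its abstract, presents a less technical proof of the DKW inequality. Either route establishes a sharp exponential tail bound for the supremum of a one-sample empirical process, which must then be applied twice. Our proof omits that intermediate theorem. Its only maximal inequality is a second-moment bound with no parameter to tune.

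Our ingredients have classical origins. Bounding an expected supremum and then applying the inequality of McDiarmid (1989) is standard (see Boucheron et al., 2013). Reading two pooled samples as a walk goes back to Gnedenko and Korolyuk (1951). The proof of Lemma 1 squares the recursion of Lindley (1952), as Kingman (1962) did for queues, and uses the familiar time reversal of a walk. Related results include Garsia's inequality for randomly permuted sums (see Pozdnyakov and Steele, 2012) and the variance formula of Anis and Gharib (1980). We know no source for Lemma 1 in this form. Its constant is what allows the standard scheme to reach the full theorem.

## 3. Problem Setup

As in Liu et al. (2018), a fixed anomaly detector gives each point a real score. Let $F_0$ and $F_a$ be the cumulative distribution functions (CDFs) of nominal and alien scores. We do not require them to be continuous. Let $\alpha\in(0,1]$ be the alien fraction and put $\beta=1-\alpha$. The contaminated scores have CDF
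$$F_m=\beta F_0+\alpha F_a .$$

We observe clean scores $x_1,\dots,x_n\sim F_0$ and mixture scores $y_1,\dots,y_n\sim F_m$, all independent. A threshold $\tau$ flags the scores above $\tau$, so its *alien detection rate* is $1-F_a(\tau)$.

## 4. The Algorithm for Open Category Detection

**Algorithm 1** (Liu et al., 2018). The inputs are the scores, $\alpha$, and a level $q\in[0,1)$.

1. Form the empirical CDFs $\hat F_0$ of the $x_i$ and $\hat F_m$ of the $y_i$.
2. Set $\hat F_a=(\hat F_m-\beta\hat F_0)/\alpha$.
3. Return the largest observed score $\hat\tau_q$ with $\hat F_a(\hat\tau_q)\le q$.

If no score qualifies, we take $\hat\tau_q=-\infty$, which flags every point.

## 5. Finite Sample Guarantee

The first assertion below is Theorem 1 of Liu et al. (2018).

**Theorem 1.** *Fix $\epsilon\in(0,1-q)$ and $\delta\in(0,1)$, and put $\eta=q+\epsilon$. Suppose that*
$$n>\frac{(2-\alpha)^2}{2\alpha^2\epsilon^2}\,\ln\frac{2}{1-\sqrt{1-\delta}}. \tag{1}$$
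*Then, with probability at least $1-\delta$, the alien detection rate of $\hat\tau_q$ is at least $1-\eta$. The same conclusion holds under the weaker condition*
$$n\ge\frac{B^2}{2\alpha^2\epsilon^2},\qquad B=\sqrt{2\beta}+\sqrt{(1+\beta^2)\ln(1/\delta)}. \tag{2}$$

Appendix A contains the proof. As $\delta\to0$, the ratio of the bound in (2) to the bound in (1) tends to $(1+\beta^2)/(1+\beta)^2$. This is close to $1/2$ when aliens are rare.

The original extension to an overestimate of $\alpha$ carries over. Following Liu et al., call the detector *admissible* if $F_0\ge F_m$ everywhere.

**Corollary 1.** *Suppose the detector is admissible and Algorithm 1 is run with $\alpha'\in[\alpha,1]$ in place of $\alpha$. If (1) or (2) holds with $\alpha'$ and $1-\alpha'$ in place of $\alpha$ and $\beta$, then the conclusion of Theorem 1 holds.*

Appendix B contains the proof.

## 6. Summary

The detection guarantee follows from a second-moment bound for an exchangeable walk and one application of bounded differences. The original proof also produces a two-sided confidence band for $F_a$, which the guarantee does not need. Treating the two samples together avoids that band and gives a smaller sample size.

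## Appendix A. Proof for Theorem 1

A random sequence is *exchangeable* if permuting its terms does not change its law.

**Lemma 1.** *Let $w_1,\dots,w_N$ be bounded and exchangeable, with sum $T$. Let $U$ and $V$ be the largest and smallest of the partial sums $w_1+\dots+w_j$, $0\le j\le N$. Then*
$$E(U^2+V^2)\le ET^2+\sum_i Ew_i^2. \tag{3}$$
*If $ET=0$, the right side is also an upper bound on $2(EU)^2$.*

*Proof.* Reversing a sequence replaces $(U,V)$ by $(T-V,\,T-U)$. It therefore changes the sign of $U+V-T$.

We prove (3) by induction, the case $N=0$ being trivial. Let $U',V',T'$ be the corresponding quantities for $w_2,\dots,w_N$. Then
$$U=\max(0,w_1+U'),\qquad V=\min(0,w_1+V'),\qquad T=w_1+T'.$$
Hence
$$
\begin{aligned}
U^2+V^2-T^2&\le (w_1+U')^2+(w_1+V')^2-(w_1+T')^2\\
&=(U'^2+V'^2-T'^2)+w_1^2+2w_1(U'+V'-T').
\end{aligned}
$$
Reversing $w_2,\dots,w_N$ while fixing $w_1$ preserves the joint law and negates the last term. That term thus has mean zero, and (3) follows.

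Reversing the whole sequence shows likewise that $E(U+V-T)=0$. If $ET=0$, then $EV=-EU$, so $2(EU)^2=(EU)^2+(EV)^2\le E(U^2+V^2)$. $\square$

We also use the textbook **bounded differences inequality** (McDiarmid, 1989), whose proof is recalled in Appendix C. Let $G$ be a function of independent variables, and suppose that changing the $i$th variable changes $G$ by at most $c_i$. Then, for $s>0$,
$$P(G\le EG-s)\le\exp\Big(-2s^2\Big/\sum_i c_i^2\Big). \tag{4}$$

**Step 1: reduction to one statistic.** Since $0<\eta<1$, the quantile $t=\min\{u:F_a(u)\ge\eta\}$ exists. Put
$$G=\min_{u\ge t}\alpha\hat F_a(u)=\min_{u\ge t}\big(\hat F_m(u)-\beta\hat F_0(u)\big).$$
If the detection rate is below $1-\eta$, then $\hat\tau_q\ge t$, and so $G\le\alpha q$. It suffices to show that $P(G\le\alpha q)\le\delta$.

**Step 2: the mean of $G$.** Generate the mixture sample from independent variables $b_i\sim\mathrm{Bernoulli}(\beta)$, $x_i'\sim F_0$ and $a_i\sim F_a$. Set $y_i=x_i'$ if $b_i=1$, and $y_i=a_i$ otherwise. The number $A=\sum_i(1-b_i)\mathbf 1\{a_i\le t\}$ of aliens with score at most $t$ satisfies $EA\ge n\alpha\eta$.

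Give each $x_i$ the weight $\beta$ and each $x_i'$ the weight $-b_i$. Sort these $2n$ scores in increasing order, breaking ties uniformly at random, and let $w_1,\dots,w_{2n}$ be the weights in that order. The scores are i.i.d. and independent of the $b_i$. So the sorting permutation is uniform and independent of the $b_i$, and $(w_j)$ is exchangeable.

Its sum $T=n\beta-\sum_i b_i$ has mean zero, and
$$ET^2+\sum_j Ew_j^2=n\beta(1-\beta)+n\beta^2+n\beta=2n\beta .$$
By Lemma 1, its largest partial sum satisfies $EU\le\sqrt{n\beta}$.

For every $u\ge t$,
$$n\big(\hat F_m(u)-\beta\hat F_0(u)\big)\ \ge\ A-\sum_i\big(\beta\,\mathbf 1\{x_i\le u\}-b_i\,\mathbf 1\{x_i'\le u\}\big)\ \ge\ A-U,$$
because the sum in the middle is a partial sum of $(w_j)$. Thus $nG\ge A-U$, and
$$EG\ge\alpha\eta-\sqrt{\beta/n}.$$

**Step 3: concentration.** Changing one $y_i$ moves $G$ by at most $1/n$, and changing one $x_i$ moves it by at most $\beta/n$. So (4) applies with $\sum_i c_i^2=(1+\beta^2)/n$. Write $L=\ln(1/\delta)$ and take $s=\sqrt{(1+\beta^2)L/(2n)}$. This gives
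$$P\big(G\le\alpha\eta-B/\sqrt{2n}\big)\le\delta .$$
Condition (2) says that $B/\sqrt{2n}\le\alpha\epsilon$. Under it, $P(G\le\alpha q)\le\delta$, as required.

**Step 4: condition (1) implies condition (2).** Put $r=\sqrt{1-\delta}$. Since $\delta=(1-r)(1+r)$, the logarithm in (1) equals $L+\ln(2+2r)$. Also $2-\alpha=1+\beta$. It is therefore enough to check that
$$B^2\le(1+\beta)^2\big(L+\ln(2+2r)\big). \tag{5}$$
Cauchy–Schwarz gives
$$B^2\le(2\beta+1+\beta^2)(1+L)=(1+\beta)^2(L+1).$$
This proves (5) for $r\ge0.4$, that is, for $\delta\le0.84$, because $2.8>e$.

For $r<0.4$, expand the square and use AM–GM:
$$B^2=(1+\beta^2)L+2\beta+2\sqrt{2\beta(1+\beta^2)}\,\sqrt L\le(1+\beta)^2\big(L+\tfrac12+\sqrt L\big).$$
In this range $L\le 1/\delta-1=r^2/(1-r^2)\le(1.1r)^2$. Hence
$$\tfrac12+\sqrt L\le0.54+r\le\ln2+r-\tfrac{r^2}{2}\le\ln(2+2r),$$
and (5) holds again. $\square$

## Appendix B. Proof for Corollary 1

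We use the reduction of Liu et al. (2018). The function
$$F_a'=\frac{\alpha F_a+(\alpha'-\alpha)F_0}{\alpha'}$$
is a CDF, and $F_m=(1-\alpha')F_0+\alpha'F_a'$. Theorem 1, applied to this decomposition, gives $F_a'(\hat\tau_q)\le\eta$ with probability at least $1-\delta$. Since $F_0-F_m=\alpha(F_0-F_a)$, admissibility implies $F_0\ge F_a$. Hence $F_a\le F_a'$, and $F_a(\hat\tau_q)\le\eta$ on the same event. $\square$

## Appendix C. Proof for Inequality (4)

This is the standard argument. Let $\mathcal F_i$ be generated by the first $i$ variables, and put $\Delta_i=E[G\mid\mathcal F_i]-E[G\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the variable $\Delta_i$ has mean zero and, by independence, lies in an interval of length $c_i$.

The function $\psi(\lambda)=\ln E[e^{-\lambda\Delta_i}\mid\mathcal F_{i-1}]$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a reweighted law on the same interval, so $\psi''\le c_i^2/4$ and $\psi(\lambda)\le\lambda^2c_i^2/8$. Conditioning successively gives
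$$Ee^{-\lambda(G-EG)}\le \exp\Big(\lambda^2\sum_i c_i^2/8\Big).$$
Markov's inequality with $\lambda=4s/\sum_i c_i^2$ yields (4). $\square$
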